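\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper, total={6.5in, 8.4in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notations*}{Notations}

\newcommand{\U}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mK}{\mathsf{K}}
\newcommand{\mQ}{\mathsf{Q}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title[A short proof of the SGP error bound]{A short proof of the error bound for sparse Gaussian process solutions of nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

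\begin{document}

\begin{abstract}
This article gives a short proof of the main theorem of Meng and Yang, which bounds the error of the sparse Gaussian process (SGP) method for nonlinear partial differential equations (PDEs) by a sum of four terms. The original proof estimates each term separately, using three intermediate functions and resolvent identities for two sampling operators. We compare the numerical solution directly with the orthogonal projection of the true solution and obtain the whole bound by completing one square. The hypotheses are unchanged, and the constant $\sqrt3$ in the bound becomes $1$, which is optimal. We also give an elementary proof of a stronger form of their estimate for the Nystr\"om approximation error.
\end{abstract}

\maketitle

\section{Introduction}
This work simplifies the error analysis of a sparse Gaussian process (SGP) solver for nonlinear partial differential equations (PDEs). The Gaussian process (GP) method of \cite{CHOS} selects, in a reproducing kernel Hilbert space (RKHS) $\U$, a function of least norm that satisfies the PDE at finitely many samples; see \cite{BCHOS, BEH} for further analysis. It requires the factorization of a dense matrix whose size grows with the number of samples. To lower this cost, Meng and Yang \cite{MY} restrict the search to a subspace generated by inducing points, in the spirit of \cite{Titsias}, and relax the constraints by means of a nugget $\gamma>0$. This raises the following question.

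\begin{problem}
\label{prob}
Let $u^*\in\U$ solve the PDE and let $u^\dagger$ be its SGP approximation. Bound $\|u^\dagger-u^*\|_{\U}$ in a way that separates the effects of the samples, of the nugget, of the inducing points, and of the error in the computed values at the samples.
\end{problem}

The main result of \cite{MY}, Theorem 3.7, answers Problem \ref{prob} with one term for each effect. Its proof joins $u^\dagger$ to $u^*$ through two kernel ridge regressors and an interpolant, and estimates the four differences in turn. It rests on two lemmas about resolvents of sampling operators \cite[Lemmas 3.3 and A.1]{MY}. Our observation is that the regressors and the lemmas can be dropped. The squared distance from $u^\dagger$ to the interpolant is a quadratic form in two coefficient vectors $\bs a$ and $\bs c$. Adding $\gamma|\bs a-\bs c|^2$ puts the nugget on every matrix in that form, and completing the square then gives the bound.

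The closest earlier arguments come from regression. The authors of \cite[Section 5.2]{WKS} identify the quadratic form that measures the effect of the inducing points as the excess objective value of the Nystr\"om regressor over the exact one. Recently, \cite[Theorem 2.1]{Xun} completes a square to write it as the squared distance between these two regressors in the posterior precision norm. Inserted into the proof in \cite{MY}, that result would shorten the first of the four estimates and would already remove the factor $\sqrt3$, but the other three estimates would remain. Our identity \eqref{key} contains it as a special case and makes the chain of intermediate functions unnecessary. The underlying principle, that the duality gap of a quadratic problem is a squared distance, is classical and goes back to the hypercircle method \cite{PS}; see Remark \ref{rem:gap}.

The contributions of this article are the following:
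\begin{enumerate}
\item We prove \cite[Theorem 3.7]{MY} by one computation, with $1$ in place of $\sqrt3$ (Theorem \ref{main}). The inducing points are arbitrary, and only elementary Hilbert space geometry is used;
\item We show that this constant cannot be lowered further (Remark \ref{rem:sharp});
\item Independently of the above, we prove a stronger form of the Nystr\"om estimate \cite[Theorem 3.10]{MY}, with Markov's inequality as the only tail bound (Theorem \ref{nys}).
\end{enumerate}
Section \ref{sec:method} recalls the SGP method. Section \ref{sec:error} proves the main theorem and states the Nystr\"om estimate, whose proof is in Appendix \ref{app}. Section \ref{sec:concl} concludes. No result of \cite{MY} is used in the proofs.

\begin{notations*}
We write $|\bs v|$ for the Euclidean norm of a vector and $\|A\|$ for the spectral norm of a matrix. The space $\U$ is a real RKHS with inner product $\langle\cdot,\cdot\rangle$, dual $\U^*$, and duality pairing $[\cdot,\cdot]$. Its covariance operator $\cK:\U^*\to\U$ is the Riesz map, so $[\varphi,u]=\langle\cK\varphi,u\rangle$. For a vector $\bs\phi$ of functionals, $\cK\bs\phi$ and $[\bs\phi,u]$ are taken entry by entry, and $\cK(\bs\phi,\bs\phi)$ is the matrix with entries $[\phi_i,\cK\phi_j]$. The same conventions apply to other covariance operators. Distances are measured in $\U$.
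\end{notations*}

\section{A Summary of the SGP Method}
\label{sec:method}
In this section, we recall the framework of \cite[Section 3]{MY} and derive the formula for the numerical solution. This material is known (see also \cite{WKS, Xun}) and is included to make the article self-contained.

\subsection{The Samples and the Inducing Points}
Let $\Omega\subset\mathbb R^d$ be bounded and open. Let $L_1,\dots,L_{D_b}:\U\to C(\partial\Omega)$ and $L_{D_b+1},\dots,L_D:\U\to C(\Omega)$ be bounded linear operators. Given nonlinearities $P,B$ and data $f,g$, let $u^*\in\U$ be the strong solution of
\begin{equation}
\label{pde}
\begin{cases}
P(L_{D_b+1}u^*(\bs x),\dots,L_Du^*(\bs x))=f(\bs x), & \bs x\in\Omega,\\
B(L_1u^*(\bs x),\dots,L_{D_b}u^*(\bs x))=g(\bs x), & \bs x\in\partial\Omega.
\end{cases}
\end{equation}
To a point $\bs x$ we attach the vector $\bs\psi^{\bs x}$ of functionals $\delta_{\bs x}\circ L_i$, where $i>D_b$ if $\bs x\in\Omega$ and $i\le D_b$ if $\bs x\in\partial\Omega$. Take $N_\Omega$ interior samples and $N_{\partial\Omega}$ boundary samples, and collect their functionals in $\bs\psi=(\psi_1,\dots,\psi_n)$. At the samples, \eqref{pde} becomes a finite system $F([\bs\psi,u^*])=\bs y$, where $F$ applies $P$ or $B$ at each sample and $\bs y$ lists the values of $f$ and $g$. The sampling operator $S:\U\to\mathbb R^n$ and its adjoint are
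\[
Su=[\bs\psi,u],\qquad S^*\bs c=\bs c^T\cK\bs\psi.
\]

Next, take $M_\Omega$ interior and $M_{\partial\Omega}$ boundary inducing points, and collect their functionals in $\bs\phi$. After deleting redundant entries, if any, $\Theta=\cK(\bs\phi,\bs\phi)$ is invertible. The map $\Pi u=(\cK\bs\phi)^T\Theta^{-1}[\bs\phi,u]$ satisfies $[\bs\phi,u-\Pi u]=0$, so it is the orthogonal projection onto $\U_Q:=\spn(\cK\bs\phi)$. Thus the induced covariance operator defined in \cite[(3.3)]{MY} is $\cQ=\Pi\cK$. The RKHS of $\cQ$ is $\U_Q$ with the norm of $\U$, because $\cQ\delta_{\bs x}\in\U_Q$ and $\langle\cQ\delta_{\bs x},u\rangle=u(\bs x)$ for $u\in\U_Q$. We abbreviate
\begin{equation}
\label{gram}
\mK:=\cK(\bs\psi,\bs\psi)=SS^*,\qquad \mQ:=\cQ(\bs\psi,\bs\psi)=S\Pi S^*,\qquad \mK_\gamma:=\mK+\gamma I,\qquad \mQ_\gamma:=\mQ+\gamma I.
\end{equation}

\subsection{The Numerical Solution}
For $\gamma>0$, the SGP method computes a minimizer $(u^\dagger,\bs z^\dagger)$ of
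\begin{equation}
\label{sgp}
\begin{cases}
\min\limits_{u\in\U_Q,\ \bs z\in\mathbb R^n} |Su-\bs z|^2+\gamma\|u\|_{\U}^2\\
\text{s.t. } F(\bs z)=\bs y.
\end{cases}
\end{equation}
The next proposition eliminates the variable $u$.

\begin{pro}
\label{repr}
A pair $(u^\dagger,\bs z^\dagger)$ solves \eqref{sgp} if and only if $\bs z^\dagger$ minimizes $\bs z^T\mQ_\gamma^{-1}\bs z$ subject to $F(\bs z)=\bs y$ and $u^\dagger=\Pi S^*\mQ_\gamma^{-1}\bs z^\dagger$.
\end{pro}
\begin{proof}
Fix $\bs z$, and put $\bs a=\mQ_\gamma^{-1}\bs z$ and $u=\Pi S^*\bs a$. Then $Su-\bs z=-\gamma\bs a$, $\|u\|_{\U}^2=\bs a^T\mQ\bs a$, and $\langle u,h\rangle=\bs a^TSh$ for $h\in\U_Q$. Hence, for all $h\in\U_Q$,
\[
|S(u+h)-\bs z|^2+\gamma\|u+h\|_{\U}^2=\gamma\,\bs z^T\mQ_\gamma^{-1}\bs z+|Sh|^2+\gamma\|h\|_{\U}^2,
\]
which is smallest exactly when $h=0$.
\end{proof}

In particular, a minimizer exists when $P$ and $B$ are continuous, since the quadratic form is positive definite and the constraint set is closed and contains $Su^*$.

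\section{Error Analysis of the SGP Method}
\label{sec:error}
In this section, we first prove the main theorem. We then estimate $\mK-\mQ$ for random inducing points.

\subsection{The Error of the Numerical Solution}
The following is \cite[Theorem 3.7]{MY}, except that the third term there carries a factor $\sqrt3$. The invertibility of $\mK$ is implicit in that statement, which involves $\mK^{-1}$.

\begin{theorem}
\label{main}
Let $u^*$ be the strong solution of \eqref{pde} and put $\bs z^*=[\bs\psi,u^*]$. Let $\gamma>0$, let $(u^\dagger,\bs z^\dagger)$ solve \eqref{sgp}, and let $\mK$ be invertible. Then,
\begin{equation}
\label{bound}
\begin{split}
\|u^\dagger-u^*\|_{\U}\le{}&\inf_{\psi\in\spn(\bs\psi)}\|u^*-\cK\psi\|_{\U}+\gamma\sqrt{(\bs z^*)^T\mK^{-3}\bs z^*}\\
&+|\bs z^\dagger|\sqrt{\|\mQ_\gamma^{-1}-\mK_\gamma^{-1}\|}+\sqrt{(\bs z^\dagger-\bs z^*)^T\mK^{-1}(\bs z^\dagger-\bs z^*)}.
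\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Write $\bs z=\bs z^\dagger$, $\bs a=\mQ_\gamma^{-1}\bs z$, and $\bs c=\mK^{-1}\bs z^*$. Since $u^\dagger=\Pi S^*\bs a$, \eqref{gram} gives
\[
\|u^\dagger-S^*\bs c\|_{\U}^2=\bs a^T\mQ\bs a-2\bs a^T\mQ\bs c+\bs c^T\mK\bs c.
\]
We add $\gamma|\bs a-\bs c|^2$, which turns $\mQ$ and $\mK$ into $\mQ_\gamma$ and $\mK_\gamma$. Using $\mQ_\gamma\bs a=\bs z$ and completing the square, we get
\begin{equation}
\label{key}
\begin{split}
\|u^\dagger-S^*\bs c\|_{\U}^2+\gamma|\bs a-\bs c|^2
&=\bs z^T\mQ_\gamma^{-1}\bs z-2\bs z^T\bs c+\bs c^T\mK_\gamma\bs c\\
&=\bs z^T(\mQ_\gamma^{-1}-\mK_\gamma^{-1})\bs z+|\mK_\gamma^{-1/2}(\bs z-\mK_\gamma\bs c)|^2.
\end{split}
\end{equation}
Here $\bs z-\mK_\gamma\bs c=(\bs z-\bs z^*)-\gamma\mK^{-1}\bs z^*$, and $|\mK_\gamma^{-1/2}\bs v|\le|\mK^{-1/2}\bs v|$ for every $\bs v$. Therefore,
\[
\|u^\dagger-S^*\bs c\|_{\U}\le|\bs z|\sqrt{\|\mQ_\gamma^{-1}-\mK_\gamma^{-1}\|}+|\mK^{-1/2}(\bs z-\bs z^*)|+\gamma|\mK^{-3/2}\bs z^*|.
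\]
These are the last three terms of \eqref{bound}. Finally, $S(u^*-S^*\bs c)=0$, so $S^*\bs c$ is the orthogonal projection of $u^*$ onto $\spn(\cK\bs\psi)$, and $\|S^*\bs c-u^*\|_{\U}$ is the first term. The triangle inequality gives \eqref{bound}.
\end{proof}

\begin{remark}
\label{rem:gap}
The identity \eqref{key} holds for every $\bs c\in\mathbb R^n$, even if $\mK$ is singular. Its middle expression is the duality gap of ridge regression on $\U$: the value of $\gamma^{-1}|Su-\bs z|^2+\|u\|_{\U}^2$ at $u^\dagger$, minus the dual value $2\bs z^T\bs c-\bs c^T\mK_\gamma\bs c$. In this sense it is an identity of the type introduced in \cite{PS}. The dual maximizer $\bs c=\mK_\gamma^{-1}\bs z$ makes the last square vanish and gives the distance formula in \cite[Theorem 2.1]{Xun}. We instead take the coefficients of the interpolant of $u^*$, so that the last square accounts for both the nugget and $\bs z^\dagger-\bs z^*$.
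\end{remark}

\begin{remark}
\label{rem:sharp}
The coefficient $1$ of the third term in \eqref{bound} is optimal. Consider the Dirichlet problem for $Lu=f$ on a ball, with the Gaussian kernel and a single sample $\bs x\in\Omega$. Let $L$ be a multiple of the Laplacian, scaled so that $\psi=\delta_{\bs x}\circ L$ has $\|\cK\psi\|_{\U}=1$, and choose the data so that $u^*=\cK\psi$. Then $\mK=1$, and the constraint forces $\bs z^\dagger=\bs z^*=1$. One inducing point close to $\bs x$, but different from it, gives $\mQ=q\in(0,1)$. The first and fourth terms of \eqref{bound} vanish, and the second equals $\gamma$. The squares of the error and of the third term are
\[
\frac{q}{(q+\gamma)^2}-\frac{2q}{q+\gamma}+1\qquad\text{and}\qquad\frac1{q+\gamma}-\frac1{1+\gamma},
\]
and both tend to $1/q-1>0$ as $\gamma\to0$.
\end{remark}

\subsection{The Error of the Nystr\"om Matrix}
The third term of \eqref{bound} depends on how close the Nystr\"om matrix $\mQ$ is to $\mK$. The authors of \cite{MY} therefore supplement their main theorem with a bound for $\|\mK-\mQ\|$, adapting the argument of \cite{Jin}, which uses the concentration of integral operators. Other bounds based on matrix concentration appear in \cite{Gittens, MM}, and we do not claim to improve on those. We show that the sampling argument of \cite{FKV} suffices for the estimate in \cite{MY}. We keep the two assumptions made there.

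\begin{hyp}
\label{h1}
The $M_\Omega\ge1$ interior inducing points are drawn uniformly from the interior samples, and the $M_{\partial\Omega}\ge1$ boundary inducing points are drawn uniformly from the boundary samples, with or without replacement.
\end{hyp}

\begin{hyp}
\label{h2}
There is $\kappa>0$ such that $\operatorname{trace}\cK(\bs\psi^{\bs x},\bs\psi^{\bs x})\le\kappa$ for every sample $\bs x$.
\end{hyp}

Let $\lambda_1\ge\dots\ge\lambda_{R_1}$ and $\tau_1\ge\dots\ge\tau_{R_2}$ be the eigenvalues of the interior and the boundary diagonal blocks of $\mK$, and set $\lambda_{R_1+1}=\tau_{R_2+1}=0$. The next theorem is proved in Appendix \ref{app}.

\begin{theorem}
\label{nys}
Let Assumptions \ref{h1} and \ref{h2} hold, let $\delta\in(0,1)$, and put $\ell=\lceil\log_2(2/\delta)\rceil$. With probability at least $1-\delta$, for all integers $0\le r_1\le R_1$ and $0\le r_2\le R_2$,
\begin{equation}
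\label{nysbound}
\|\mK-\mQ\|\le2\kappa\ell\Big(\frac{r_1N_\Omega}{M_\Omega}+\frac{r_2N_{\partial\Omega}}{M_{\partial\Omega}}\Big)+\lambda_{r_1+1}+\tau_{r_2+1}.
\end{equation}
\end{theorem}

For $r_1,r_2\ge1$, taking traces gives $r_1\lambda_{r_1}\le\kappa N_\Omega$ and $r_2\tau_{r_2}\le\kappa N_{\partial\Omega}$. Moreover, $4\ell\le8\log_2^2(2/\delta)\le17\ln^2(2/\delta)$. Thus, with the convention $1/0=\infty$, \eqref{nysbound} implies
\[
\|\mK-\mQ\|\le17\kappa^2\ln^2(2/\delta)\max\Big\{\frac{N_\Omega^2}{\lambda_{r_1}M_\Omega},\frac{N_{\partial\Omega}^2}{\tau_{r_2}M_{\partial\Omega}}\Big\}+\lambda_{r_1+1}+\tau_{r_2+1}.
\]
This is \cite[Theorem 3.10]{MY} with an explicit constant and without the factor $4$ on the last two terms. The left-hand side is written there as $\max_{|\bs\beta|\le1}\dist(S^*\bs\beta,\U_Q)^2$, which is the same number by \eqref{seminorm}.

\section{Conclusion and Future Work}
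\label{sec:concl}
The error bound for the SGP method follows from the single identity \eqref{key}, which also gives the optimal constant for the effect of the inducing points. As in \cite{MY}, the bound contains the term $\bs z^\dagger-\bs z^*$, so it is not by itself a convergence rate. Controlling that term requires information about the stability of the PDE. A natural next step is to combine \eqref{key} with stability estimates such as those used in \cite{BCHOS} for the GP method.

\appendix

\section{Proof for the Error of the Nystr\"om Matrix}
\label{app}
We first approximate one fixed function by Maurey's empirical method \cite{Pisier}. As in \cite{FKV}, we then apply the result to each leading eigenvector.

\begin{lemma}
\label{maurey}
Let Assumption \ref{h2} hold. Draw $m\ge0$ interior samples $\bs x_1,\dots,\bs x_m$ independently and uniformly, and let $\mathcal V$ be spanned by the entries of $\cK\bs\psi^{\bs x_1},\dots,\cK\bs\psi^{\bs x_m}$. If $\bs\beta\in\mathbb R^n$ is a unit vector supported on the interior coordinates, then
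\[
E\dist(S^*\bs\beta,\mathcal V)^2\le\frac{\kappa N_\Omega}{m+1}.
\]
The same statement holds for the boundary, with $N_{\partial\Omega}$ in place of $N_\Omega$.
\end{lemma}
\begin{proof}
Let $\bs\beta_{\bs x}$ be the block of $\bs\beta$ at the sample $\bs x$, and put $h_{\bs x}=\bs\beta_{\bs x}^T\cK\bs\psi^{\bs x}$. Then $h:=S^*\bs\beta=\sum_{\bs x}h_{\bs x}$ and $\|h_{\bs x}\|_{\U}^2\le\kappa|\bs\beta_{\bs x}|^2$. The independent random functions $Y_s=N_\Omega h_{\bs x_s}\in\mathcal V$ have mean $h$, and
\[
\|h\|_{\U}^2+E\|Y_s-h\|_{\U}^2=E\|Y_s\|_{\U}^2=N_\Omega\sum_{\bs x}\|h_{\bs x}\|_{\U}^2\le\kappa N_\Omega.
\]
In particular, both terms on the left are at most $\kappa N_\Omega$; the bound on $\|h\|_{\U}^2$ does not depend on $m$, so it also holds for $m=0$. Hence,
\[
E\Big\|h-\frac1{m+1}\sum_{s=1}^mY_s\Big\|_{\U}^2=\frac{\|h\|_{\U}^2+\sum_{s=1}^mE\|Y_s-h\|_{\U}^2}{(m+1)^2}\le\frac{\kappa N_\Omega}{m+1}.
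\]
The boundary case is identical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nys}]
The right-hand side of \eqref{nysbound} does not depend on the draws. It is therefore enough to treat one pair $(r_1,r_2)$ that minimizes it.

\textbf{Step 1.} We reduce the problem to the leading eigenvectors. The seminorm $\rho(\bs\beta)=\dist(S^*\bs\beta,\U_Q)$ satisfies
\begin{equation}
\label{seminorm}
\rho(\bs\beta)^2=\|(I-\Pi)S^*\bs\beta\|_{\U}^2=\bs\beta^T(\mK-\mQ)\bs\beta\le\bs\beta^T\mK\bs\beta.
\end{equation}
Let $\bs v_i$ and $\bs w_i$ be orthonormal eigenvectors of the two diagonal blocks of $\mK$, with eigenvalues $\lambda_i$ and $\tau_i$. Padded with zeros, they form an orthonormal basis of $\mathbb R^n$. Split a unit vector $\bs\beta$ into its orthogonal components along $\bs v_1,\dots,\bs v_{r_1},\bs w_1,\dots,\bs w_{r_2}$ and in the two subspaces $\spn\{\bs v_i:i>r_1\}$ and $\spn\{\bs w_i:i>r_2\}$. On the unit balls of these two subspaces, \eqref{seminorm} bounds $\rho^2$ by $\lambda_{r_1+1}$ and $\tau_{r_2+1}$, respectively. The triangle and Cauchy--Schwarz inequalities now give
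\begin{equation}
\label{split}
\|\mK-\mQ\|=\max_{|\bs\beta|=1}\rho(\bs\beta)^2\le\sum_{i\le r_1}\rho(\bs v_i)^2+\sum_{i\le r_2}\rho(\bs w_i)^2+\lambda_{r_1+1}+\tau_{r_2+1}.
\end{equation}

\textbf{Step 2.} Put $\mu=\kappa\ell r_1N_\Omega/M_\Omega$. We show that the first sum in \eqref{split} exceeds $2\mu$ with probability at most $\delta/2$. This is trivial if $r_1=0$. We may assume that the points are drawn with replacement. Indeed, the distinct values of $M_\Omega$ independent draws can be completed uniformly at random to a set of size $M_\Omega$. This set is uniformly distributed by symmetry, and adding points can only decrease $\rho$.

Form $\ell$ disjoint batches of $m=\lfloor M_\Omega/\ell\rfloor$ draws each, and let $\mathcal V_1,\dots,\mathcal V_\ell\subset\U_Q$ be the corresponding spans. The random variables $X_b=\sum_{i\le r_1}\dist(S^*\bs v_i,\mathcal V_b)^2$ are independent, and each is at least $\sum_{i\le r_1}\rho(\bs v_i)^2$. Since $m+1>M_\Omega/\ell$, Lemma \ref{maurey} gives $EX_b\le\mu$. By Markov's inequality, the probability that all the $X_b$ exceed $2\mu$ is at most $2^{-\ell}\le\delta/2$.

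The same argument applies to the second sum in \eqref{split}. A union bound gives \eqref{nysbound}.
\end{proof}

\end{document}
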